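# Exact Recovery of Puzzle Rotations by the Graph Connection Laplacian up to the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph connection Laplacian (GCL) algorithm estimates the rotations of square puzzle pieces by rounding a complex eigenvector. On the puzzle grid, the robustness theorem of Huroyan, Lerman and Wu becomes vacuous once a single edge of full weight is wrong. We prove that the algorithm tolerates polynomially many such edges. Suppose that each edge of a grid with $n$ pieces is corrupted independently with probability $p$, by an error whose law does not depend on the direction of the edge. The algorithm then recovers all rotations with high probability if $p=o(n^{-1/2})$, and no estimator does so otherwise. Its number of mistakes has the optimal order $np^2$ up to $p=n^{-1/3-\epsilon}$. These results hold although the eigenvector is asymptotically orthogonal to the ground truth. We also give a deterministic condition for exact recovery that allows order $n^{1/3}$ adversarial errors.

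**AMS subject classifications.** 05C50, 15A18, 60K37, 90C35

## 1. Introduction

Each piece of a square jigsaw puzzle may be turned by an unknown multiple of $90^\circ$. Comparing the sides of two neighboring pieces gives an estimate of their relative rotation, and some of these estimates are wrong. Finding the rotations from such data is the problem of $\mathbb Z_4$ synchronization on a grid.

Huroyan, Lerman and Wu [7] address this problem by rounding the top eigenvector of the graph connection weight matrix. Their main theorem bounds the angles between the computed and true eigenspaces. For bounded degrees, the bound has order $\epsilon_0\sqrt n/\phi$. Here $\epsilon_0$ bounds the perturbation of the weights at every vertex, including the weight on wrong edges, and $\phi$ is the spectral gap of a connected subgraph of correct edges. The grid has $\phi\asymp1/n$, and one wrong edge of full weight makes $\epsilon_0$ of order one. This paper treats the grid with many wrong edges of full weight.

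### 1.1. Previous Work

Singer [11] introduced the eigenvector method for angular synchronization. Bandeira et al. [3] proved a Cheeger inequality for it. Iwen et al. [8] and Filbir et al. [5] bounded the Euclidean error of the entrywise normalized eigenvector on general graphs. For the grid with $m\ge1$ wrong edges, the bound of [5] has order at least $\sqrt{mn}$, while the trivial bound has order $\sqrt n$. Zhong and Boumal [14] and Abbe et al. [1] proved entrywise eigenvector bounds for models with a large spectral gap, in which the eigenvector is close to the ground truth.

Other algorithms have been analyzed on grids. For $\mathbb Z_2$, Globerson et al. [6] showed that the optimal number of mistakes has order $np^2$, and attained it by maximum likelihood. Abbe et al. [2] gave a multiscale algorithm for $\mathbb Z_2$. They also proved that recovery over $\mathrm{SO}(2)$ is impossible in two dimensions when the noise has a smooth positive density. Both algorithms allow a small constant $p$, but neither analysis applies to the GCL algorithm.

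Two of our tools have close relatives. Lemma 4.1 is a complex Perron–Frobenius statement. Rugh [10] proved such statements by contraction of complex cones, and Tian et al. [13] obtained one for Hermitian matrices from the Davis–Kahan theorem. Lemma 5.1 lowers a local eigenvalue by stretching the random environment. Sznitman [12] used this idea for Poisson obstacles in the continuum.

### 1.2. Our Contribution

We replace the eigenspace estimate of [7], on the uniform grid, by guarantees for the rounded output.

- The GCL algorithm exactly corrects $o(\sqrt n)$ random errors, which is the information-theoretic limit.
- It makes the optimal order of mistakes with up to $n^{2/3-\epsilon}$ random errors.
- It exactly corrects arbitrary errors whose reciprocal separations have a small sum.

We also show that a polylogarithmic number of random errors already makes the eigenvector asymptotically orthogonal to the ground truth. Therefore no sharpening of the eigenspace estimate can give the first two results. Our proofs control the phases of the eigenvector without requiring its moduli to be nearly constant.

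### 1.3. Structure of This Paper

§2 formulates the problem and §3 states the theorems. §4 studies the phases near corrupted edges and proves the deterministic guarantee. §5 bounds the number of regions where the eigenvector can concentrate. §6 proves the guarantees for random corruption, and §7 discusses their limits.

## 2. Mathematical Formulation and Notation

### 2.1. Setting and Notation

Let $V=\{1,\dots,L\}^2$ and $n=L^2$. Let $E$ be the set of nearest-neighbor edges, with adjacency matrix $A$ and degree matrix $D$. The *frame* is the set of vertices of degree less than 4. Distances use the maximum norm, and $Q(x,s)=\{y\in V:|y-x|\le s\}$. We write $\partial\Omega$ for the set of vertices outside $\Omega$ with a neighbor in $\Omega$. An edge *meets* a set if one of its endpoints lies in the set.

We identify rotations with unit complex numbers. The unknown rotations are $g_x$, and the measurements are
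$$S(x,y)=g_x\,\xi_{xy}\,\bar g_y\quad(xy\in E),\qquad |\xi_{xy}|=1,\quad \xi_{yx}=\bar\xi_{xy},$$
with $S=0$ off $E$. An edge is *corrupted* if $\xi_{xy}\ne1$. Let $E_b$ be the set of corrupted edges and $X$ the set of their endpoints. In the *puzzle case*, all $g_x$ and $\xi_{xy}$ lie in $\mathbb Z_4=\{\pm1,\pm i\}$.

The GCL algorithm computes a top eigenvector $\psi$ of $D^{-1}S$. This is the complex form of the two real eigenvectors used in [7]. Its global phase must be chosen even for clean data, and we choose it using a fixed vertex $o$. The output $\hat g_x$ is the element of $\mathbb Z_4$ nearest to $\psi_x\bar\psi_o$, and
$$\mathrm{Err}=\#\{x:\hat g_x\ne g_x\bar g_o\}.$$

In the *random model*, the errors on different edges are independent. Each equals 1 with probability $1-p$, and otherwise has a fixed law $\nu$ on the unit circle with $\nu(\{1\})=0$. We assume that $\nu$ is invariant under conjugation, so that $\xi_{xy}$ and $\xi_{yx}$ have the same law.

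Let $\Xi$ be the matrix with entries $\xi_{xy}$ on $E$ and zero elsewhere. Put
$$H=D-\Xi,\qquad \mathcal E(f)=f^*Hf=\sum_{xy\in E}|f_x-\xi_{xy}f_y|^2,\qquad \|f\|^2=f^*Df.$$
Let $\lambda=\min_f\mathcal E(f)/\|f\|^2$. The vector $z_x=\bar g_x\psi_x$ is a minimizer, so $Hz=\lambda Dz$.

For matrices, $\operatorname{Re}$, $\operatorname{Im}$, $|\cdot|$ and $\le$ act entrywise, $\succeq$ is the semidefinite order, and $T_\Omega$ is a principal submatrix. A bound on $\arg w$ includes the assertion $w\ne0$. We write $\Lambda=\log n$, and "whp" means with probability tending to 1 as $n\to\infty$. The positive constants $c,C$ may change from line to line and may depend on parameters declared fixed.

### 2.2. A Challenge of Quarter Turns

If all errors are half turns, then $H$ is real and $z$ can be taken real. A quarter turn makes $H$ complex, and the phase of $z$ can then drift gradually. Rounding may fail between distant pieces even when all neighboring entries have nearly the same phase. The size of the drift depends on the moduli $|z_x|$, which are very uneven and depend on the same errors. Bounding the accumulated drift is the main task of this paper.

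## 3. Recovery Guarantees for the GCL Algorithm

**Theorem 3.1.** *Consider the random model in the puzzle case, and fix $\epsilon\in(0,1/2)$.*

*(a) If $np^2\to0$, then the GCL algorithm has $\mathrm{Err}=0$ whp.*

*(b) If $np^2\to\infty$ and $p\le n^{-1/3-\epsilon}$, then it has $\mathrm{Err}\le Cnp^2$ whp.*

*(c) Let $p\le1/2$ and let the $g_x$ be independent and uniform. Every estimator has $\mathbb P(\mathrm{Err}=0)\le e^{-cnp^2}$ for large $n$, and has $\mathrm{Err}\ge cnp^2$ whp if $np^2\to\infty$.*

Part (c) is a local ambiguity bound of the kind proved in [6]. We include it to show that (a) and (b) are optimal. Those two parts follow from the next theorem, which also covers angular synchronization.

Call $x$ *$s$-regular* if $Q(x,s)$ meets no corrupted edge, or if it meets exactly one and is disjoint from the frame.

**Theorem 3.2.** *Consider the random model with $p\le n^{-1/3-\epsilon}$, where $\epsilon\in(0,1/2)$ is fixed. Fix $\delta>0$. There is $s_0=s_0(\epsilon,\delta)$ such that whp the top eigenvalue of $D^{-1}S$ is simple and, for a suitable global phase,*

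*(a) $|\arg z_x|<\pi/8$ at every $s_0$-regular vertex;*

*(b) $|\arg z_x|\le n^{\delta}(np^3+n^{-2})^{1/4}$ at all but $o(n)$ vertices;*

*(c) if $np\ge\log^{34}n$, then $|\langle\psi,g\rangle|\le C(\log n)^{-1/2}\|\psi\|_2\|g\|_2$.*

In the setting of (c), the quantity $\|\sin\Theta\|_F$ bounded in [7] tends to its largest possible value, $\sqrt2$.

**Theorem 3.3.** *In the puzzle case, let $s_e$ be the distance from $e\in E_b$ to the union of the frame and the other corrupted edges. There is an absolute constant $c>0$ such that*
$$\sum_{e\in E_b}\frac1{s_e}\le c$$
*implies that the GCL algorithm has $\mathrm{Err}=0$, whatever the values of the errors.*

For $m$ evenly spread edges, $s_e\asymp\sqrt{n/m}$. The condition thus allows $m\asymp n^{1/3}$.

## 4. Phases Near Corrupted Edges

### 4.1. A Phase Bound Without a Spectral Gap

**Lemma 4.1.** *Let $T$ be Hermitian with off-diagonal entries $-M(x,y)$, and suppose that the graph $\{xy:\operatorname{Re}M(x,y)>0\}$ is connected. Suppose that nonnegative vectors $m_j$ and numbers $\eta_j\ge0$ satisfy, for $x\ne y$,*
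$$\operatorname{Re}M(x,y)\ge\sum_jm_j(x)m_j(y),\qquad|\operatorname{Im}M(x,y)|\le\sum_j\eta_jm_j(x)m_j(y),$$
*and that $\eta=\sum_j\eta_j\le1/10$. Then the lowest eigenvalue of $T$ is simple. The entries of its eigenvector are nonzero and lie in a closed sector of angle $2\eta$. If $T\succ0$, then also $|\arg T^{-1}(x,y)|\le2\eta$ for all $x,y$.*

*Proof.* **Step I: An a priori bound.** Let $u_x=\rho_xe^{i\theta_x}$ be an eigenvector with all $\rho_x>0$ and with phases in an interval shorter than $\pi/2$. We show that the phases lie in an interval of length $2\eta$.

Take $t$ between the extreme phases and different from every $\theta_x$. Sum the identity $\operatorname{Im}(\bar u_x(Tu)_x)=0$ over $\{x:\theta_x<t\}$. Pairs inside this set cancel, which leaves
$$\sum_{\theta_x<t<\theta_y}\rho_x\rho_y\big[\operatorname{Re}M(x,y)\sin(\theta_y-\theta_x)+\operatorname{Im}M(x,y)\cos(\theta_y-\theta_x)\big]=0.$$
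The sine terms have a positive sum, by connectedness. Let $U_j^-$ and $U_j^+$ be the sums of $m_j(x)u_x$ over $\theta_x<t$ and over $\theta_x>t$, and put $Z_j=\overline{U_j^-}U_j^+$. The hypotheses give
$$\sum_j\operatorname{Im}Z_j\le\sum_j\eta_j\operatorname{Re}Z_j,$$
with a positive right side. Hence some $Z_j\neq0$ has $\arg Z_j\le\eta_j$.

Both $t$ and $t_j=\arg\sum_xm_j(x)u_x$ lie between $\arg U_j^-$ and $\arg U_j^+$, so $|t-t_j|\le\eta_j$. The numbers $t_j$ do not depend on $t$. The interval between the extreme phases is therefore covered by intervals of total length at most $2\eta$.

**Step II: Continuity.** The matrices $T_s=\operatorname{Re}T+is\operatorname{Im}T$, $0\le s\le1$, satisfy the same hypotheses. Let $\mathcal Z$ be the set of pairs $(s,u)$ in which $u$ is a unit lowest eigenvector of $T_s$. It is compact and has nonempty connected fibers over $[0,1]$, so it is connected.

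Call $u$ *narrow* if its entries lie in a closed sector of angle $2\eta$. A narrow eigenvector has no zero entry. Otherwise, by connectedness, some equation $\sum_{y\ne x}T_s(x,y)u_y=0$ would contain a nonzero term and have all its terms in a sector of angle $4\eta$. By Step I, narrowness is thus an open condition on $\mathcal Z$. It is also closed, and it holds at $s=0$ by the Perron–Frobenius theorem. So every lowest eigenvector of $T$ is narrow and has no zero entry. This forces simplicity.

Finally, if $T\succ0$, the matrix $T-\delta_y\delta_y^*/T^{-1}(y,y)$ is positive semidefinite and annihilates $T^{-1}\delta_y$. Apply the first assertion to this matrix and use $T^{-1}(y,y)>0$. ∎

### 4.2. Estimates on the Clean Grid

For $\mu\ge0$, put $T=H-\mu D$ and $T^0=D-A-\mu D$. Let $G_\Omega=(T_\Omega)^{-1}$ and $G^0_\Omega=(T^0_\Omega)^{-1}$. We use the following standard estimates. They hold for integers $2\le\rho\le L/4$ with $\mu\rho^2\le c_0$, where $c_0$ is a small absolute constant.

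**(F1)** If $v\in\Omega\subset Q(v,\rho)$, then $T^0_\Omega\succeq0.99(D-A)_\Omega\succ0$ and
$$G_\Omega^0(v,u)\le C\log\frac{4\rho}{1+|u-v|}.$$
A solution of $T^0f=0$ on $\Omega$ is bounded there by $C\max_{\partial\Omega}|f|$. If $\Omega\supset Q(v,s)$, then $G^0_\Omega(v,v)\ge c\log s$.

**(F2)** If $T^0f=0$ on $Q(v,\rho-1)$, then $|f_x-f_v|\le C\rho^{-1}|x-v|\max_{Q(v,\rho)}|f|$ on $Q(v,\rho)$. If also $f\ge0$ on $Q(v,\rho)$, its values on $Q(v,\rho/2)$ agree up to a factor $C$.

**(F3)** If $\Omega$ is a rectangle with sides between $\rho/2$ and $\rho$, then every entry of $G^0_\Omega$ is at least $\rho^{-C}$.

For $\mu=0$ on $\mathbb Z^2$, these are classical estimates for simple random walk; see [9, Chapters 6 and 8]. Reflection in the sides of $V$ transfers them to $V$. The potential $\mu D$ is absorbed by a Neumann series, since exit times have mean $O(\rho^2)$. The Harnack bound with $\mu>0$ also follows by applying the parabolic Harnack inequality [4] to $e^{-\mu t}f$.

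A rectangle $Q$ with sides comparable to $\rho$ has resistance diameter $O(\log\rho)$. Since $\big||f_x|-|f_y|\big|\le|f_x-\xi_{xy}f_y|$, this gives
$$\max_Q|f|^2\le2|f_w|^2+C(\log\rho)\,\mathcal E_Q(f)\qquad(w\in Q),\tag{1}$$
where $\mathcal E_Q$ counts only edges inside $Q$.

We also use walk expansions. Let $\Delta$ be diagonal, let $M\ge0$ be symmetric, and suppose that $\Delta-M\succ0$. Then $\Gamma=(\Delta-M)^{-1}$ is a convergent sum over walks, with a factor $M(x,y)$ for each step and $\Delta(x,x)^{-1}$ for each visit. Splitting a walk at its first visit to $u$ gives
$$\Gamma(x,y)\ge\frac{\Gamma(x,u)\Gamma(u,y)}{\Gamma(u,u)}=\text{the weight of the walks from $x$ to $y$ that visit $u$}.\tag{2}$$
The expansion stays valid for complex step weights of modulus at most $M$. In particular, $|G_\Omega|\le G^0_\Omega$ under (F1). Also $T_\Omega\succ0$, because $f^*T_\Omega f\ge|f|^TT^0_\Omega|f|$.

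### 4.3. Eliminating Clusters of Corrupted Edges

Fix an integer $K$. Call an integer $s$ *admissible* if $C_K\le s\le c_KL$ and $\mu s^2\le c_K$, where $C_K$ is sufficiently large and $c_K$ is sufficiently small. The first lemma shows that any two solutions are almost proportional across an edge.

**Lemma 4.2.** *Let $s$ be admissible, and let at most $K$ corrupted edges meet $Q(v,s)$. Suppose that $Tf=Th=0$ on $Q(v,s/2)$ and that $|f|,|h|\le1$ there. Then every neighbor $u$ of $v$ satisfies*
$$|f_uh_v-f_vh_u|\le(\log s)^C/s.$$

*Proof.* Put $w(x,y)=f_xh_y-f_yh_x$ and $\omega(a)=\max_{x,y\in Q(v,a)}|w(x,y)|$. Let $1\le a<b\le s/2$ be integers such that no vertex of $X$ has distance from $v$ strictly between $a$ and $b$. We claim that
$$\omega(a)\le C(\log s)^2\,\frac ab\,\omega(b).\tag{3}$$
We may assume that $b\ge a+2$ and $\omega(b)>0$. Let $(x,y)$ attain $\omega(b)$. The functions $w(\cdot,y)/\omega(b)$ and $w(x,\cdot)/\omega(b)$ are solutions bounded by 1 on $Q(v,b)$. Their $2\times2$ determinants have modulus $|w|/\omega(b)$.

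Let $k$ be either function and put $\Omega=Q(v,b-1)$. Let $k^0$ solve $T^0k^0=0$ on $\Omega$ and equal $k$ outside. The rows of $U=T-T^0$ indexed by $\Omega$ have at most $2K$ nonzero entries, all indexed within $Q(v,a)$. We have $k=k^0-G_\Omega Uk^0$. By (F1) and (F2), on $Q(v,a)$,
$$k=k^0_v\,\varphi+O\Big(\frac ab\log s\Big),\qquad\varphi=\mathbf1-G_\Omega U\mathbf1=O(\log s),\qquad k^0_v=O(1).$$
The function $\varphi$ is the same for both choices of $k$, which proves (3).

List $1$, $\lfloor s/2\rfloor$ and the intermediate distances from $v$ to vertices of $X$ in increasing order. Multiply (3) over the at most $2K+1$ consecutive pairs, and use $\omega(\lfloor s/2\rfloor)\le2$. ∎

A *cluster of scale $s$* is a connected set $\Omega$ of diameter at most $40Ks$ that meets between 1 and $K$ corrupted edges and contains $Q(v,s)$ for every endpoint $v$ of these edges. For $y\in\partial\Omega$, let $P_y$ solve $TP_y=0$ on $\Omega$ and equal $\delta_y$ outside. Define
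$$N=A_{\partial\Omega,\Omega}\,G_\Omega\,A_{\Omega,\partial\Omega}.$$
Eliminating $\Omega$ by a Schur complement subtracts $N$ from the remaining matrix. Define $P_y^0$ and $N^0$ in the same way from $T^0$. All entries of $N^0$ are positive.

**Lemma 4.3.** *Let $\Omega$ be a cluster of admissible scale $s$. There are nonnegative vectors $m_v$ on $\partial\Omega$, indexed by $v\in X\cap\Omega$, such that $\sum_xm_v(x)\le C$ and*
$$\operatorname{Re}N\ge\tfrac12N^0\ge\sum_vm_vm_v^T,\qquad|\operatorname{Im}N|\le\eta\sum_vm_vm_v^T,\qquad\eta=\frac{(\log s)^C}s.$$

*Proof.* Fix $v\in X\cap\Omega$ and split each walk at its last visit to $Q(v,s/2)$. Let $e_y(u)$ be the total clean weight of the final pieces from $u$ to $y$. It vanishes unless $|u-v|=\lfloor s/2\rfloor$. By (F1) and (F2),
$$P^0_y(v)=\sum_uG^0_\Omega(v,u)e_y(u)\le C\sum_ue_y(u),$$
$$N^0(x,y)\ge\sum_uP_x^0(u)e_y(u)\ge cP^0_x(v)P^0_y(v).$$
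Take $m_v(x)=c'P^0_x(v)$ with $c'$ small. Then $N^0/2\ge\sum_vm_vm_v^T$, and (F1) bounds $\sum_xm_v(x)$.

Walks that avoid $X$ contribute equally to $N$ and $N^0$. Hence (2) and (F1) give
$$|N-N^0|(x,y)\le2\sum_v\frac{P^0_x(v)P^0_y(v)}{G^0_\Omega(v,v)}\le\frac C{\log s}N^0(x,y).$$
This proves the bound on the real part.

The resolvent identity reads $G_\Omega-\overline{G_\Omega}=G_\Omega^T(\Xi-\bar\Xi)_\Omega G_\Omega$. It yields
$$\operatorname{Im}N(x,y)=\sum_{uv\in E_b,\ u,v\in\Omega}\operatorname{Im}\xi_{uv}\,\big(P_x(u)P_y(v)-P_x(v)P_y(u)\big).\tag{4}$$
On $Q(v,s/2)$ we have $|P_x|\le P^0_x\le Cm_v(x)$. Lemma 4.2 now bounds each term. ∎

An isolated error allows an explicit calculation. For $e=ab$, put $Q_e(s)=Q(a,s)\cup Q(b,s)$.

**Lemma 4.4.** *Let $s$ be admissible and $e\in E_b$. Suppose that $\Omega=Q_e(s)$ avoids the frame and meets no other corrupted edge. Then Lemma 4.3 holds with $\eta=C/s$, and $|\arg P_y(x)|\le0.36$ for all $x\in\Omega$ and $y\in\partial\Omega$.*

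*Proof.* By symmetry, $G^0_\Omega(a,a)=G^0_\Omega(b,b)$. Put $\gamma_\pm=G^0_\Omega(a,a)\pm G^0_\Omega(a,b)$. The effective resistance across an edge of $\mathbb Z^2$ is $1/2$, and wiring the exterior of $\Omega$ can only lower it. Thus (F1) gives $0<\gamma_-\le0.255$ and $0<\gamma_+\le C\log s$.

Write $\xi=\xi_{ab}$ and $\alpha=1-\gamma_-(1-\xi)$. Then
$$\operatorname{Re}\alpha\ge0.49,\qquad|\arg\alpha|\le\arcsin(0.255/0.745)<0.35.$$
Let $f=P_y/P^0_y(a)$ and $f^0=P^0_y/P^0_y(a)$. By (F2), $f^0_b=1+O(1/s)$. Subtract and add the equations $f=f^0-G^0_\Omega(T-T^0)f$ at $a$ and $b$:
$$\bar\alpha f_a-\alpha f_b=O(1/s),$$
$$\big(1+\gamma_+(1-\bar\xi)\big)f_a+\big(1+\gamma_+(1-\xi)\big)f_b=2+O(1/s).$$
The first relation holds for every $y$, and $|f_a|,|f_b|\le C$. Substitution in (4) gives $\eta=C/s$.

Now write $f_a=\alpha t$, so that $f_b=\bar\alpha t+O(1/s)$. The second relation becomes
$$t\big[\operatorname{Re}\alpha+\gamma_+(1-2\gamma_-)(1-\operatorname{Re}\xi)\big]=1+O(s^{-1}\log s).$$
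The bracket is real and lies between $0.49$ and $C\log s$. Hence $|\arg f_a|,|\arg f_b|\le0.36$. On $\Omega\setminus\{a,b\}$ we have $T^0f=0$. Every value there is therefore a nontrivial nonnegative combination of $f_a$, $f_b$ and $f_y>0$. ∎

### 4.4. Proof of Theorem 3.3

Take $\mu=\lambda$ and $K=1$. Next to each $e\in E_b$ there is a square of side comparable to $s_e$ that meets no corrupted edge. A bump function on this square gives $\lambda\le C/s_e^2$. For a small absolute $c'$, and then a sufficiently small $c$, the sets $\Omega_e=Q_e(\lfloor c's_e\rfloor)$ are therefore disjoint, nonadjacent clusters of admissible scales.

Eliminate them from $T\succeq0$. The Schur complement is positive semidefinite, and its kernel contains the restriction of $z$. This restriction is nonzero because each $T_{\Omega_e}$ is invertible. By Lemmas 4.3 and 4.4, Lemma 4.1 applies with $\eta\le C\sum_e1/s_e\le0.02$.

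After a global rotation, we thus have $|\arg z_x|\le0.02$ outside the clusters. Inside a cluster, $z_x=\sum_yP_y(x)z_y$, so $|\arg z_x|\le0.38<\pi/8$. Since $\psi_x\bar\psi_o=g_x\bar g_o\,z_x\bar z_o$, every entry is rounded correctly. ∎

## 5. Counting the Regions of Low Energy

In §5 and §6.1 we assume the hypotheses of Theorem 3.2 and take $n$ large. Put
$$\ell=\min(p^{-1/2},L\Lambda^{-17}),\qquad r=\lceil\ell\Lambda^{10}\rceil.$$
Then $\ell\ge n^{1/6+\epsilon/2}$.

Cover $V$ by a family $\mathcal J$ of $r\times r$ squares contained in $V$, with bounded overlap. Choose it to admit real cutoffs $\chi_J$, supported in $J$, with $\sum_J\chi_J^2=1$ and Lipschitz constants $O(1/r)$. Expanding the squares gives the usual IMS localization inequality
$$\sum_J\mathcal E(\chi_Jf)\le\mathcal E(f)+C_1r^{-2}\|f\|^2.\tag{5}$$
For a rectangle $J$, let $\lambda_J$ be the minimum of $\mathcal E(f)/\|f\|^2$ over $f$ supported in $J$. It depends only on the errors inside $J$, and $\lambda_J\ge\lambda$.

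**Lemma 5.1.** *There is a deterministic $\lambda_*\le C\ell^{-2}$ with the following property. Call $J\in\mathcal J$ a* well *if $\lambda_J\le\lambda_*+\Lambda r^{-2}$. Whp, $\lambda\le\lambda_*$ and there are at most $\Lambda^{15}$ wells. If $np\ge\Lambda^{34}$, there are whp at most $\Lambda^{12}$ wells.*

*Proof.* If $np<\Lambda^{34}$, then $|\mathcal J|\le C\Lambda^{14}$, and $|E_b|\le4\Lambda^{34}$ whp. A constant test function shows that $\lambda_*=8\ell^{-2}$ works. From now on, assume that $np\ge\Lambda^{34}$, so that $\ell=p^{-1/2}$.

**Step I: Choice of $\lambda_*$.** Let $\lambda_*$ be the least $t$ with $\sum_J\mathbb P(\lambda_J\le t)\ge\Lambda$. Then
$$\sum_J\mathbb P(\lambda_J<\lambda_*)\le\Lambda.\tag{6}$$
A fixed bump function gives $\mathbb E\lambda_J\le Cp$. Since $|\mathcal J|\ge c\Lambda^{14}$, Markov's inequality gives $\lambda_*\le Cp$. The family $\mathcal J$ splits into boundedly many families of disjoint squares. Independence within one of them yields $\mathbb P(\lambda>\lambda_*)\le e^{-c\Lambda}$.

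We also need a lower bound on $\lambda$. Partition $V$ into rectangles with sides comparable to $\ell\Lambda$. With probability $1-O(n^{-10})$, each contains a 4-cycle with exactly one corrupted edge, whose error satisfies $|1-\xi|\ge c$. At a vertex $w$ of this cycle, $|f_w|^2$ is at most $C$ times the energy of the cycle. Summing (1) gives $\|f\|^2\le C\ell^2\Lambda^3\mathcal E(f)$. On this event,
$$\lambda\ge p\Lambda^{-4}.\tag{7}$$

**Step II: Stretching changes the law little.** Fix $J\in\mathcal J$ and put $k=\lceil\ell\Lambda^{-4}\rceil$. After a reflection, there are more than $k$ columns of $V$ to the right of $J$.

Attach to each column of $J$ its $r-1$ internal vertical edges and the $r$ horizontal edges on its right. Call the column *dirty* if one of these edges is corrupted, and *clean* otherwise. Columns are independently dirty with a probability $q\asymp pr$. Note that
$$qr\asymp\Lambda^{20},\qquad qk\asymp\Lambda^6,\qquad k/r\asymp\Lambda^{-14},\qquad q^2r\to0.$$

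Let $h$ be the number of clean columns and $\varrho$ the number of maximal runs of them. Call the pattern *typical* if $r-h\le2qr$ and $\varrho\ge qr-\Lambda^{11}$. This has probability $1-O(n^{-10})$ by Chernoff's bound. For $\varrho$, count the dirty columns followed by clean ones, separately at even and odd positions.

Choose nonnegative integers $k_t$, indexed by the clean columns, uniformly subject to $\sum_tk_t=k$. Insert $k_t$ clean copies after column $t$. This gives a configuration on the rectangle $J'$ obtained by extending $J$ by $k$ columns.

Stretching preserves $\varrho$ and the contents of the dirty columns. The first column of a run is never a copy. Each output therefore arises in at most $\binom{h+k-\varrho}k$ ways. Restricted to typical inputs, the output law has density, relative to the true law on $J'$, at most
$$(1-q)^{-k}\frac{\binom{h+k-\varrho}k}{\binom{h+k-1}k}\le\exp\Big(k(q+q^2)-\frac{k(\varrho-1)}{r+k}\Big)\le\exp(kq^2+C\Lambda^{-3})\le2.\tag{8}$$

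**Step III: Stretching lowers the eigenvalue.** Let $\mathcal A_J$ be the event that $J$ is a well, its pattern is typical, $\lambda_J\ge p\Lambda^{-4}$, and some minimizer $f$ has at most half of its energy on vertical edges. Work on this event, with $\|f\|=1$.

Let $m_t$ be the contribution of column $t$ to $\|f\|^2$. Let $v_t$ be its vertical energy, including edges that leave $J$. Telescoping $|f|^2$ along rows and applying Cauchy–Schwarz gives $m_t\le C\sqrt{\lambda_J}\le C/\ell$. The dirty columns thus have total mass $o(1)$, and
$$\sum_{t\text{ clean}}(\lambda_Jm_t-v_t)\ge\lambda_J/3.$$

Put $Y=\sum_tk_t(\lambda_Jm_t-v_t)$. Its mean over the insertions is at least $k\lambda_J/(3r)$, and always $Y\le Ck\lambda_J/\ell$. Hence $Y\ge k\lambda_J/(6r)$ with probability at least $c\ell/r\ge c\Lambda^{-10}$.

Give each inserted column the values of $f$ on its original. The horizontal energy is unchanged. The vertical energy grows by $\sum k_tv_t$, and the mass grows by at least $\sum k_tm_t$, where $\sum k_tm_t\le Ck/\ell\le1$. When $Y\ge k\lambda_J/(6r)$, the stretched configuration therefore satisfies
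$$\lambda_{J'}\le\lambda_J-\frac Y{1+\sum k_tm_t}\le\lambda_J-c\Lambda^2r^{-2}<\lambda_*-C_1r^{-2}.$$

By (8), and then by (5),
$$c\Lambda^{-10}\,\mathbb P(\mathcal A_J)\le2\,\mathbb P(\lambda_{J'}<\lambda_*-C_1r^{-2})\le2\sum_{J''\in\mathcal J,\ J''\cap J'\ne\emptyset}\mathbb P(\lambda_{J''}<\lambda_*).$$
If the vertical edges carry more than half of the energy, use rows in place of columns. Summing over $J$ and using (6) and (7), the expected number of wells is at most $C\Lambda^{11}$. Markov's inequality completes the proof. ∎

## 6. Recovery Under Random Corruption

### 6.1. Proof of Theorem 3.2

Put
$$\kappa=\frac{\min(\epsilon,\delta)}{100},\qquad K=\lceil1/\kappa\rceil,\qquad R=\lfloor\ell n^{-\kappa}\rfloor,\qquad\beta=Rn^{-4\kappa},\qquad\vartheta=\frac L{R\beta^2}.$$
Then
$$n^{-1}\le\vartheta\le Cn^{11\kappa}L/\ell^3\le n^{-\epsilon}.$$
The scale $R$ is admissible for every $\mu\in[0,\lambda_*]$. The proof has six steps.

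**Step I: Clusters and a penalty on the wells.** Whp every $Q(x,R\Lambda)$ meets at most $K$ corrupted edges. Indeed, the failure probability is at most $n(C\Lambda^2n^{-2\kappa})^{K+1}$. Fix errors $\xi$ with this property and with at most $\Lambda^{15}$ wells.

Partition $V$ into a product grid of rectangular cells with sides between $R$ and $2R$. Mark a cell if it, or one of the eight cells around it, intersects $X$. Let $\Omega_j$ be the connected components of the union of marked cells, and let $F$ be the union of unmarked cells.

Each corrupted edge marks at most 18 cells. A connected family of $18K+1$ marked cells would therefore put more than $K$ corrupted edges in some $Q(x,R\Lambda)$. Thus each $\Omega_j$ has at most $18K$ cells and is a cluster of scale $R$. Distinct clusters are nonadjacent.

Let $W$ contain one vertex from each unmarked cell within distance $R\Lambda$ of a well. Let $\Pi$ be the coordinate projection onto $W$. Then
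$$|W|\le C\Lambda^{15}(r/R)^2\le n^{3\kappa}.$$
Every cell that intersects a well is within distance $CR$ of $W$. By (1), a function supported in a well satisfies $\|f\|^2\le CR^2\Lambda\,f^*(H+\Pi)f$. Since $(CR^2\Lambda)^{-1}\ge\lambda_*+\Lambda r^{-2}$, inequality (5) gives
$$H+\Pi\succeq(\lambda_*+r^{-2})D.$$
Consequently, for $0\le\mu\le\lambda_*$,
$$H+R^{-2}D\preceq\big(1+\lambda_*r^2+r^2R^{-2}\big)(T+\Pi)\preceq n^{3\kappa}(T+\Pi).\tag{9}$$

**Step II: A positive comparison matrix.** Fix $\mu\in[0,\lambda_*]$, and let $N_j$ be the matrix $N$ of $\Omega_j$. Define matrices on $F$ by
$$\Delta=((1-\mu)D+\Pi)_F,\qquad M=A_F+\sum_j\operatorname{Re}N_j,\qquad B=\sum_j|\operatorname{Im}N_j|.$$
The Schur complement of $T+\Pi$ on $F$ is $\Delta-M-i\sum_j\operatorname{Im}N_j$.

Extend a real vector $f$ on $F$ to a vector $\tilde f$ with $T\tilde f=0$ on the clusters. Since $\operatorname{Im}N_j$ is antisymmetric, (9) gives
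$$f^T(\Delta-M)f=\tilde f^*(T+\Pi)\tilde f\ge n^{-3\kappa}\big(\mathcal E(\tilde f)+R^{-2}\|\tilde f\|^2\big).$$
Lemma 4.3 holds with $\eta=\Lambda^C/R$. Enclose each $\partial\Omega_j$ in a rectangle with sides comparable to $R$. These rectangles have bounded overlap. Averaging (1) over $w$ gives
$$f^TBf\le C\eta\sum_j\max_{\partial\Omega_j}|f|^2\le C\eta\Lambda\big(\mathcal E(\tilde f)+R^{-2}\|\tilde f\|^2\big).$$
Since $\beta\eta\Lambda=o(n^{-3\kappa})$, we obtain
$$\Delta-M\succeq n^{-2}I,\qquad\Delta-M-\beta B\succeq n^{-2}I.\tag{10}$$

Put $\Gamma=(\Delta-M)^{-1}$. Its entries are at most $n^2$. We claim that
$$\Gamma(u,u')\ge n^{-C}\quad(u,u'\in\partial\Omega_j),\qquad\Gamma(x,y)\ge e^{-C\Lambda L/R}\quad(x,y\in F).\tag{11}$$
Chain (F3) through the cells of $\Omega_j$, using (2). This gives $\operatorname{Re}N_j\ge N_j^0/2\ge n^{-C}$, which implies the first bound.

If an unmarked cell $Q$ contains $w\in W$, the Sherman–Morrison formula and (2) give
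$$(T^0_Q+\delta_w\delta_w^T)^{-1}\ge\frac{G^0_Q}{1+G^0_Q(w,w)}.$$
With (F3), this shows that $\Gamma\ge n^{-C}$ between any two vertices of an unmarked cell. The same bound holds between adjacent vertices of $F$. Any $x,y\in F$ are joined by $O(L/R)$ moves within an unmarked cell, along an edge, or across a cluster. Applying (2) along these moves proves the second bound.

**Step III: Bounds on the phase collected by a walk.** Expand $\Gamma(x,y)$ over walks. We record whether each step is a lattice step or a jump through a specified cluster. Let $\mathbf E$ be expectation under the normalized walk weights.

Assign to a jump from $u$ to $u'$ through $\Omega_j$ the number
$$\tau=\frac{\operatorname{Im}N_j(u,u')}{\operatorname{Re}N_j(u,u')},\qquad|\tau|\le\eta\le1/\beta.$$
Let $a_j$ be the sum of $|\tau|$ over the jumps through $\Omega_j$, and put $a=\sum_ja_j$. Since $e^{\beta|\tau|/2}\le1+\beta|\tau|$, (10) and (11) give
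$$\mathbf Ee^{\beta a/2}\le\frac{(\Delta-M-\beta B)^{-1}(x,y)}{\Gamma(x,y)}\le e^{C\Lambda L/R}.$$

For a single $j$, split each walk that visits $\partial\Omega_j$ at its first and last visits there. The middle pieces have total weight at least $n^{-C}$, by (11). After multiplication by $e^{\beta a_j/2}$, their total weight is at most $n^2$, by (10). Thus $\mathbf Ee^{\beta a_j/2}\le n^C$.

There are at most $n$ clusters. Jensen's inequality now gives
$$\mathbf Ea\le\frac{C\Lambda L}{R\beta},\qquad\mathbf E\max_ja_j\le\frac{C\Lambda}\beta,\qquad\mathbf Ee^{a/\beta}\le e^{C\Lambda\vartheta}.\tag{12}$$
Since $\sum_ja_j^2\le a\max_ja_j$, Cauchy–Schwarz yields
$$\mathbf E\Big(\sum_ja_j^2\Big)^{1/2}\le C\Lambda\sqrt\vartheta.\tag{13}$$

**Step IV: Cancellation between clusters.** Take independent uniform signs $\sigma_j$. Form $\xi^\sigma$ by conjugating all errors in each cluster with $\sigma_j=-1$. The marked components depend only on $E_b$, and $\nu$ is invariant under conjugation. Hence $\xi^\sigma$ and $\xi$ have the same unconditional law.

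Keep the set $W$ constructed from $\xi$. For the errors $\xi^\sigma$, the Schur complement of $T+\Pi$ on $F$ is
$$\widehat T^\sigma_\mu=\Delta-M-i\sum_j\sigma_j\operatorname{Im}N_j.$$
The matrices $\Delta$ and $M$, and hence the law of the walks, do not depend on $\sigma$. By (10), $\widehat T^\sigma_\mu\succ0$, and its inverse $G^\sigma_\mu$ has the absolutely convergent expansion
$$\frac{G^\sigma_\mu(x,y)}{\Gamma(x,y)}=\mathbf E\prod_{\text{jumps}}(1+i\sigma_j\tau).$$

For a fixed walk, the product has modulus between $1$ and $e^{a/(2\beta)}$. Its argument is $\sum_j\sigma_jb_j$, where $b_j$ does not depend on $\sigma$ and $|b_j|\le a_j$. The inequalities of Minkowski and Khintchine, with (12) and (13), give for $m\ge2$
$$\Big\|\frac{G^\sigma_\mu(x,y)}{\Gamma(x,y)}-1\Big\|_{L^m(\sigma)}\le C\Lambda\vartheta+C\Lambda\sqrt{m\vartheta}.$$
Take $m=\lceil\Lambda^2\rceil$. With probability at least $1-e^{-\Lambda^2}$ over $\sigma$,
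$$|G^\sigma_\mu(x,y)/\Gamma(x,y)-1|\le C\Lambda^2\sqrt\vartheta.\tag{14}$$
For any fixed $C'$, a union bound gives (14) whp for all $x,y\in F$ and all $\mu$ in an $n^{-C'}$-net of $[0,\lambda_*]$.

We now pass from the net to the whole interval. The entries of $N_j$ have modulus at least $n^{-C}$, and their derivatives in $\mu$ are at most $n^C$. For large $C'$, moving $\mu$ by at most $n^{-C'}$ thus changes each factor in a walk weight by a relative amount at most $n^{-10}$.

Let $b$ be the number of steps of the walk, so that its weight has $2b+1$ factors. Since $M\preceq\Delta\preceq5I$, (10) gives $\Delta-(1+n^{-2}/10)M\succeq n^{-2}I/2$. Therefore
$$\mathbf E(1+n^{-2}/10)^b\le e^{C\Lambda L/R}.$$
By Cauchy–Schwarz, Jensen's inequality and (12), the change in $G^\sigma_\mu(x,y)$ divided by $\Gamma(x,y)$ is at most
$$\mathbf E\exp\Big(\frac a{2\beta}+\frac{2b+1}{n^{10}}\Big)-1\le C\Lambda\vartheta+Cn^{-7}.$$
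We conclude that whp
$$|\arg G^\sigma_\mu(x,y)|\le\theta:=\Lambda^3\sqrt\vartheta\qquad\text{for all }x,y\in F,\ \mu\in[0,\lambda_*].\tag{15}$$

**Step V: The phases of the eigenvector.** In this step, $\lambda$ and $z$ refer to $\xi^\sigma$. By equality in law, it suffices to prove simplicity, (a) and (b) for these errors. Lemma 5.1 gives $\lambda\le\lambda_*$ whp, so we may take $\mu=\lambda$ in (15). Write $G=G^\sigma_\lambda$.

The matrix $G^{-1}-\Pi$ is the Schur complement of $H-\lambda D\succeq0$. Hence
$$G_W\preceq I,\qquad z_F=G\,\Pi z_F.$$
It follows that $z_W$ determines $z$ and is a lowest eigenvector of $I-G_W$.

Apply Lemma 4.1 to $I-G_W$. For each pair $w\ne w'$, use the vector $\sqrt{\operatorname{Re}G(w,w')}\,(\delta_w+\delta_{w'})$ with $\eta_j=2\theta$. Then $\sum_j\eta_j\le|W|^2\theta=o(1)$. This proves simplicity. Together with (15), it gives, after a global rotation,
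$$|\arg z_x|\le(|W|^2+1)\theta\le n^{12\kappa}\sqrt{L/\ell^3}=o(1)\qquad(x\in F).\tag{16}$$
We have $\sqrt{L/\ell^3}\le\Lambda^{26}(np^3+n^{-2})^{1/4}$. Also $\mathbb E|V\setminus F|\le CR^2np\le Cn^{1-2\kappa}$. This proves (b).

For (a), let $s$ be a large constant and consider a cluster $\Omega=\Omega_j$. The components of $\bigcup_{v\in X\cap\Omega}Q(v,s)$ are clusters of scale $s$. Eliminate them from $T_\Omega\succ0$. Lemmas 4.3 and 4.1 show that
$$|\arg G_\Omega(x,y')|\le4K(\log s)^C/s\le0.01$$
whenever $x,y'\in\Omega$ have distance greater than $s$ from $X$.

The value $z_x$ is the sum of $G_\Omega(x,y')z_y$ over the edges $y'y$ that leave $\Omega$. By (16), $|\arg z_x|\le0.02$ at every vertex farther than $s$ from $X$.

Any remaining $4s$-regular vertex lies in a set $Q_e(s)$ that satisfies the hypotheses of Lemma 4.4 and whose boundary is farther than $s$ from $X$. At such a vertex, $|\arg z_x|\le0.38<\pi/8$. This proves (a) with $s_0=4s$.

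**Step VI: Localization.** Suppose that $np\ge\Lambda^{34}$ and that the event of Lemma 5.1 holds. Normalize $\|z\|=1$. Every $J\in\mathcal J$ has $\lambda_J\ge\lambda$, and those that are not wells have $\lambda_J\ge\lambda+\Lambda r^{-2}$. By (5),
$$\sum_{J\text{ not a well}}\|\chi_Jz\|^2\le C_1/\Lambda.$$
The wells contain at most $\Lambda^{12}r^2\le2n/\Lambda^2$ vertices. Applying Cauchy–Schwarz inside and outside their union gives $\sum_x|z_x|\le C\sqrt{n/\Lambda}$. This proves (c). ∎

### 6.2. Proof of Theorem 3.1

Apply Theorem 3.2 with $\delta=1$, and with $\epsilon=1/6$ in case (a). The vertex $o$ is $s_0$-regular with probability $1-O(p)$. Hence whp every $s_0$-regular vertex is rounded correctly.

An irregular vertex has two corrupted edges nearby, or has both a corrupted edge and the frame nearby. The number of irregular vertices thus has mean $O(np^2+p\sqrt n)$. Its variance satisfies the same bound, because the indicators have a bounded range of dependence. Markov's inequality gives (a), and Chebyshev's inequality gives (b).

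For (c), take an independent set $I$ of at least $n/3$ vertices of degree 4, with $o\notin I$. Reveal all rotations outside $I$. The observations at $x\in I$ reduce to the four numbers $g_x\xi_{xy}$, and these local problems are independent.

Choose $\zeta\ne1$ with $\nu(\{\zeta\})\ge1/3$. With probability at least $p^2/36$, the four observations have the form $(h\zeta,h\zeta,h,h)$. The values $g_x=h$ and $g_x=h\zeta$ then have equal posterior probability, so any guess is wrong with probability at least $1/2$. Thus $\mathrm{Err}$ stochastically dominates a binomial variable with parameters $|I|$ and $p^2/72$. Both assertions follow. ∎

## 7. Conclusion

On the uniform grid, the GCL algorithm attains the information-theoretic threshold for exact recovery of the rotations. Its order of error stays optimal well beyond that threshold. The mass of the eigenvector concentrates on a vanishing fraction of the puzzle, but its phases remain accurate across the grid.

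Our results concern the exact eigenvector on the nearest-neighbor grid with unit weights. They do not replace the theorem of [7] on other graphs or with other weights. In particular, we have not treated the diagonal edges and heuristic weights of the practical solver in [7].

The drift bound in Theorem 3.2(b) reaches order one near $p=n^{-1/3}$. We expect this to be the point where the algorithm starts to fail, but we have not proved a matching lower bound.
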